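# Summarizing Context: Limits on Selecting Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Most practical rules for choosing which action to simulate score each action from its own posterior and a few numbers describing its rivals. The blinkered policy of Hay, Russell, Tolpin and Shimony uses one such number. We ask what guarantee any rule of this design can offer, and we determine the answer exactly. With $k$ independent Bernoulli arms and the best stopping rule, round-robin sampling has regret within a factor $k$ of Bayes-optimal. We prove that no deterministic rule has a smaller worst-case factor if it consults the posteriors through a bounded number of continuous statistics and index comparisons per step, even when these are chosen adaptively. If the rule must also decide when to stop, no finite factor is possible. We also give a lower bound on the number of fixed features needed to beat a factor $k-1$, and show that ordinary index rules already lose that factor in the standard model with uniform priors.

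## 1 Introduction

An agent that plans by simulation has to decide which of its options to examine next and when it has seen enough. These decisions can be posed as a Bayesian decision problem in which every computation has a price (Russell and Wefald, 1991). Hay et al. (2012) developed this view for Monte Carlo selection, where each option, or *arm*, has an unknown value that can be sampled. The optimal policy depends on the posteriors of all the arms together. In this paper we ask how much of that dependence can be discarded.

For discounted bandits, nearly all of it can: each arm gets an index computed from its own state, and it is optimal to play the largest (Gittins, 1979). Hay et al. showed by a three-armed example that this fails for selection, because the better of two computations can depend on the *context* supplied by a third arm. Their blinkered policy, which builds on Tolpin and Shimony (2009), scores each arm against a one-number summary of the context, the best competing posterior mean. The myopic or knowledge-gradient policy (Frazier et al., 2008) and the procedures of Chick and Frazier (2012) have the same design. Such rules can be very close to optimal in experiments (Callaway et al., 2018). One might therefore expect that a richer summary, containing variances, tail probabilities or learned features, would come with a good guarantee.

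We show that no summary of bounded size does. Each arm may compute arbitrary indices from its whole posterior, the arms may exchange any fixed number of continuous statistics in any number of rounds, and stopping may be left to an optimal observer. The worst-case ratio of regret to optimal regret is still at least $k$, the number of arms. Sampling the arms in rotation attains that ratio without looking at them.

The negative results we know of concern exact optimality, particular heuristics, or other objectives. In Pandora's problem with optional inspection, index policies are not optimal (Doval, 2018) and exact optimization is NP-hard (Fu et al., 2023). Simple policies for that problem do obtain a constant fraction of the optimal *utility* (Beyhaghi and Kleinberg, 2019), which places no constant bound on the ratio of regrets. Tuisov (2026) shows that one specific score, information gain, can rank computations arbitrarily badly. Closest in spirit is the result of Gore and Kalyanakrishnan (2026) that indices depending only on an arm's own history, and updated only when it is pulled, cannot achieve optimal cumulative regret. In their setting a shared clock removes the obstruction. In ours, no bounded amount of shared context does.

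Our proof treats the arms as parties to a communication protocol (Yao, 1979) with real-valued messages (Abelson, 1980). Counting dimensions is not enough, because about $\log_2 m$ adaptively chosen continuous measurements locate a point of $\mathbb R^m$ to any precision (Krieg et al., 2024). Ullrich (2026) used a genus argument to show that logarithmically many are also necessary. We use a version of that argument for the cyclic group of prime order, in the configuration space of Bárány et al. (1981).

Section 2 defines the class of rules. Section 3 treats ordinary index rules under uniform priors. Section 4 constructs problems in which only one arm is worth sampling, and applies them to rules with fixed features. Section 5 proves the general bounds for sampling and for stopping.

## 2 On rules with bounded context

We use the Bernoulli sampling model of Hay et al., allowing arbitrary priors.

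**Definition 1.** *A **selection problem** consists of a cost $c>0$ and priors $P_1,\dots,P_k$ on $[0,1]$, where $k\ge2$. The success rates $\Theta_i\sim P_i$ are independent. Given these rates, each sample of arm $i$ is an independent $\mathrm{Bernoulli}(\Theta_i)$ outcome. A policy $\pi$ that takes $N$ samples and then selects arm $J$ has **regret***

$$\mathrm{Reg}(\pi)=\mathbb E\big[\max_i\Theta_i-\Theta_J+cN\big].$$

*The infimum over all policies is denoted by $\mathrm{Reg}^*$.*

Thus the utility of an arm is its success rate, and minimizing regret is the same as maximizing net utility. All policies and rules in this paper are deterministic.

To judge the choice of samples separately from the decision to stop, we supply the latter for free.

**Definition 2.** *A **sampling rule** $\sigma$ specifies the next arm to sample, for every $k$-armed problem and every history. Its regret $\mathrm{Reg}(\sigma)$ on a problem is the infimum of $\mathrm{Reg}(\pi)$ over all policies that sample according to $\sigma$ until they stop. Its **worst-case ratio** is the supremum of $\mathrm{Reg}(\sigma)/\mathrm{Reg}^*$ over problems with $\mathrm{Reg}^*>0$.*

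**Theorem 3.** *Round-robin sampling has worst-case ratio at most $k$.*

*Proof.* After $t$ rounds we hold $t$ samples of every arm, which is enough to simulate the first $t$ steps of any policy $\pi$. Stop when the simulation stops, and copy its selection. The selection loss is that of $\pi$, and the sampling cost is multiplied by $k$. □

We now describe the rules that one might hope would do better.

**Definition 4.** *A sampling rule has **context size** $R$ if its only access to the priors is through at most $R$ queries before each decision. There are two kinds of query:*

- *A **report** names an arm and a real function of distributions on $[0,1]$ that is continuous in total variation. The answer is the value of this function at the arm's current posterior.*
- *A **comparison** names arbitrary real functions $I_1,\dots,I_k$. Each $I_i$ is evaluated at the current posterior of arm $i$, and the answer is the least $i$ with the largest value.*

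*Each query and each decision may be an arbitrary function of $k$, $c$, all past samples and outcomes, and all past answers. A policy has context size $R$ if its decisions to stop are also made in this way. Its final selection is unrestricted.*

Some regularity of reports is needed, since one unrestricted real number can encode a whole posterior. No regularity is imposed elsewhere. In particular, a comparison can extract any single bit about an arm, so discontinuous statistics of bounded precision are covered as well.

**Example 1** (Familiar policies). *An index rule uses one comparison. The myopic and blinkered policies have context size $k+2$: they obtain the $k$ posterior means, compare the arms' approximate Q-values, and ask whether the winner's value exceeds that of stopping. UCB1 and the distribution-free VOI rules of Hay et al. depend only on the outcomes, so they have context size $0$. A learned policy that encodes each posterior continuously in $\mathbb R^d$, and then processes the encodings in any way, has context size $kd$.*

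In all our hard problems, arm 1 is very likely to be best. We call an outcome **usual** if it is a success of arm 1 or a failure of another arm. The **usual run** of a policy or rule is its sequence of decisions when every outcome is usual.

## 3 Index rules under the uniform prior

We begin with the standard model, in which all priors are uniform and the state of an arm is its pair $(s,f)$ of successes and failures. An index rule samples an arm maximizing $I_i(s_i,f_i)$, with ties broken by label. The functions $I_i$ may depend on $k$ and $c$. By regret *from a state* we mean regret in the problem whose priors are the posteriors in that state.

**Theorem 5.** *For every $k\ge3$ and $\varepsilon>0$ there is a cost $c$ such that every index rule $\sigma$ has $\mathrm{Reg}(\sigma)\ge(k-1-\varepsilon)\mathrm{Reg}^*$ from some state of the uniform-prior model.*

The idea is to find two kinds of challenger and two kinds of leader, such that each leader is threatened by just one kind of challenger.

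*Proof.* Work with the failure rates $Z_i=1-\Theta_i$. Every beta distribution with positive integer parameters is a possible posterior for $Z_i$. Fix a positive integer $q$, put $M=2^{q/4}$ and $t=\sqrt2\,(q!)^{1/q}$, and let $n\to\infty$.

*The states.* The challenger types are $A=\mathrm{Beta}(n,1)$ and $B=\mathrm{Beta}(n+q,q+1)$. The density of $B$ relative to $A$ is $\kappa z^q(1-z)^q$, where $\kappa\sim n^q/q!$. Let $Z_1\sim\mathrm{Beta}(b,m)$, where $b\in\{1,n\}$ and $m\sim\mu n^2$ for a constant $\mu>0$. Define the *risk* of type $X$ by $r_X(b,m)=\mathbb E(Z_1-Z)^+$, where $Z\sim X$.

For $Z\sim A$ and fixed integers $i,j\ge0$, integration gives

$$\mathbb E\big[(Z_1-Z)^+Z^iZ_1^j\big]=\frac{n}{(n+i)(n+i+1)}\prod_{l=0}^{n+i+j}\frac{b+l}{b+m+l}\sim r_A\Big(\frac{b+n}{m}\Big)^{i+j}.\tag{1}$$

Expanding $(1-z)^q$, we obtain

$$\frac{r_B}{r_A}\sim\frac1{q!}\Big(\frac{n(b+n)}m\Big)^q,\qquad \mathbb E\big[(Z_1-Z)^+Z_1\big]=O(r_X/n)\quad\text{for }Z\sim X\in\{A,B\}.\tag{2}$$

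By (1) and Stirling's formula,

$$n\,r_A(1,m)^{1/n}\to\frac1{e\mu},\qquad n\,r_A(n,m)^{1/n}\to\frac4{e\mu}.\tag{3}$$

Put $m_1=\lceil n^2/t\rceil$, and let $m_2$ be the least positive integer with $r_A(n,m_2)\le r_B(1,m_1)$. Since $r_A(n,m)$ decreases in $m$, (2) and (3) give $m_2\sim4n^2/t$. In this range,

$$\frac{r_A(n,m+1)}{r_A(n,m)}=\frac{n+m}{2n+m+1}\to1,$$

so $r_A(n,m_2)\sim r_B(1,m_1)$. Set $c=r_B(1,m_1)/M$. Then $c=n^{-n}e^{O(n)}$, and by (2) the risks are asymptotically as follows.

| Law of $Z_1$ | $r_A$ | $r_B$ |
|---|---|---|
| $\mathrm{Beta}(1,m_1)$ | $c/M$ | $Mc$ |
| $\mathrm{Beta}(n,m_2)$ | $Mc$ | $c/M$ |

The index rule ranks the pairs in $\{2,\dots,k\}\times\{A,B\}$. Let $(j,X)$ be the pair it ranks last. Give arm $j$ type $X$, give the remaining challengers the other type, and choose the leader for which $r_X\sim Mc$.

*The index rule.* It samples all $k-2$ other challengers before it samples arm $j$. Its first $k-2$ outcomes are usual with probability $1-o(1)$. Hence a policy following the rule pays at least $(k-1-o(1))c$ if its usual run has $k-1$ or more samples.

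Otherwise the usual run stops without sampling arm $j$. If it selects a challenger, the regret is at least $1-o(1)$. If it selects arm 1, then by independence and (2) the regret is at least

$$(1-o(1))\,\mathbb E\big[(Z_1-Z_j)^+(1-Z_1)^k\big]=(M-o(1))c.$$

Thus $\mathrm{Reg}(\sigma)\ge(k-1-o(1))c$ whenever $M\ge k$.

*A better policy.* Sample arm $j$ until it fails, at most 11 times. After a failure, select arm 1. After 11 successes, take $n^{10}$ new samples of each of arms 1 and $j$, and select the one with more successes among them. Since $\mathbb E\Theta_j=O(1/n)$ and $\mathbb E\Theta_j^{11}=O(n^{-11})$, the sampling cost is $(1+o(1))c$.

Ignoring the other challengers loses at most the sum of their risks, which is $((k-2)/M+o(1))c$. It remains to bound the loss relative to the better of arms 1 and $j$. Stopping after a failure loses at most $11\,\mathbb E[(Z_1-Z_j)^+Z_j]$, which is $o(c)$ by (2).

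For the long test, let $h=n^{-4}$ and let $G$ be the distribution function of $Z_j$. Splitting according to whether $|Z_1-Z_j|>h$ and applying Hoeffding's inequality bounds its loss by

$$e^{-n^2/2}+h\,\mathbb E\,G(Z_1+h).\tag{4}$$

The form of the density gives $G(\lambda z)\le\lambda^{n+q}G(z)$ for $\lambda\ge1$. So for $z\ge n^{-2}$, by Markov's inequality,

$$G(z+h)\le O(1)\,G(z-n^{-3})\le O(n^3)\,\mathbb E(z-Z_j)^+.$$

For $z<n^{-2}$ we have $G(z+h)\le O(n^q)(2n^{-2})^n=o(c)$. Therefore (4) is $O(r_X/n)+o(c)=o(c)$.

We conclude that $\mathrm{Reg}^*\le(1+(k-2)/M+o(1))c$. Take $q$ large, and then $n$ large. □

## 4 Problems with a hidden key

A beta posterior is determined by two moments, so two reports per arm would defeat the preceding example. For general priors we need a larger family, in which the leader can be threatened in many unrelated ways.

### 4.1 The construction

We place $L$ *sites* along $[0,1]$. The leader has a small chance of lying at a site, and a challenger has a small chance of lying just above it. These probabilities change geometrically from site to site, in opposite directions. As a result, a challenger matters only if it shares a site with the leader.

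Fix $k$ and an integer $T\ge1$. For large $L$, put

$$\delta=L^{-4T},\qquad\eta=\delta^{T+3},\qquad c=\delta^{T+1/2}\eta^{L+1}.\tag{5}$$

Note that $\log(1/c)=\Theta(L\log L)$.

**Definition 6.** *Give each site $l\in\{1,\dots,L\}$ a color in $\{0,\dots,k\}$, with the sites of color 1 numbered first. Its position is*

$$\theta_l=\begin{cases}(2l-1)\delta&\text{if }l\text{ has color }1,\\ 1-2(L+1-l)\delta&\text{otherwise.}\end{cases}$$

*Each arm $i\ge2$ **owns** the sites of color $i$, and arm 2 also owns those of color 1. For $u,v\in[0,1]^L$, the problem $M(u,v)$ has the cost in (5) and the following priors:*

- *Arm 1 has mass $u_l\eta^{L+1-l}$ at $\theta_l$ for every site $l$, and its remaining mass at $1$.*
- *Arm $i\ge2$ has mass $v_l\eta^l$ at $\theta_l+\delta$ for every site $l$ that it owns, and its remaining mass at $0$.*

*The problem has **key** $j$ if $\sum_lu_lv_l=1$ and every site with $u_lv_l>0$ has color $j$.*

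With key 0, nothing is worth sampling. With key $j\ge1$, it is necessary and sufficient to take $T$ samples of arm $j$:

**Lemma 7.** *Suppose $M(u,v)$ has key $j$. The following hold as $L\to\infty$, uniformly over colorings, over $u$ and $v$, and over policies.*

1. *If $j=0$, then $\mathrm{Reg}^*=o(c)$. If $j\ge1$, then $\mathrm{Reg}^*\le(T+o(1))c$.*
2. *A policy whose usual run has at least $n$ samples has regret at least $(1-o(1))nc$.*
3. *Let $j\ge1$. A policy whose usual run stops after fewer than $kT$ samples, fewer than $T$ of them from arm $j$, has regret at least $Lc$.*

*Proof.* All possible success rates are multiples of $\delta$, and

$$0<\theta_1<\theta_1+\delta<\theta_2<\dots<\theta_L+\delta<1.$$

The two points $\theta_l,\theta_l+\delta$ lie in $[\delta,2L\delta]$ if $l$ has color 1, and in $[1-2L\delta,1-\delta]$ otherwise. Each prior has mass at most $2\eta$ in $(0,1)$. So with probability at least $1-2k\eta$ we have $\Theta=(1,0,\dots,0)$, in which case every outcome is usual. This proves part 2.

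A challenger beats arm 1 only if $\Theta_1=\theta_l$ and the challenger's rate is $\theta_{l'}+\delta$ for some $l'\ge l$. Call this a *collision* if $l'=l$ and a *crossing* if $l'>l$. Crossings have total probability at most

$$L^2\eta^{L+2}=L^2\delta^{5/2}c=o(c).$$

If $j=0$, collisions have probability zero, so selecting arm 1 at once has regret $o(c)$.

Let $j\ge1$. Collisions at different sites are disjoint events. They occur only at sites of color $j$, and their total probability is $\sum_lu_lv_l\eta^{L+1}=\eta^{L+1}$. Arm $j$ is always one of the two colliding arms. Given a collision, the location of the site implies that

- each sample of arm $j$ is usual with probability between $\delta$ and $2L\delta$;
- each sample of the other colliding arm is usual with probability at least $1-2L\delta$.

For part 1, sample arm $j$ exactly $T$ times, and select arm 1 if all outcomes are usual. Otherwise take $\delta^{-3}$ new samples of every arm and select the one with the most successes among them. The sampling cost is at most $(T+2k\eta\delta^{-3})c=(T+o(1))c$. By Hoeffding's inequality, the long test selects a suboptimal arm with probability at most $ke^{-1/(2\delta)}=o(c)$. In the absence of a crossing, selecting arm 1 loses $\delta$ in a collision and nothing otherwise. The loss from stopping after $T$ usual outcomes is therefore at most

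$$o(c)+\delta\,\eta^{L+1}(2L\delta)^T=o(c)+(2L)^T\delta^{1/2}c=o(c).$$

For part 3, if the usual run selects a challenger, the regret is at least $1-2k\eta\ge Lc$. Suppose it selects arm 1. With probability at least $(1-2k\eta)\eta^{L+1}$ there is a collision and all the remaining arms have rate $0$. Given this event, the policy follows its usual run with probability at least $\delta^{T-1}(1-2L\delta)^{kT}$, and it then loses $\delta$. Its regret is at least

$$(1-o(1))\,\delta^T\eta^{L+1}=(1-o(1))L^{2T}c\ge Lc.\qquad\square$$

### 4.2 Rules with fixed features

Say that a sampling rule **uses $d$ features** if each arm has a continuous map from posteriors to $\mathbb R^d$, and decisions depend on the priors only through the values these maps have taken so far. Both $d$ and the maps may depend on $c$.

We use the topological Tverberg theorem (Bárány et al., 1981). Write $\Delta_L$ for the simplex of probability vectors in $\mathbb R^L$. The theorem states that if $p$ is prime and $L\ge(p-1)(D+1)+1$, then every continuous map $\Delta_L\to\mathbb R^D$ takes a common value at $p$ points with pairwise disjoint supports.

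**Theorem 8.** *Fix $k\ge3$. A sampling rule that uses $d(c)=o\big(\log(1/c)/\log\log(1/c)\big)$ features as $c\to0$ has worst-case ratio at least $k-1$.*

*Proof.* Take $T=1$ in (5), so that $d=o(L)$. We will not use color 1, so the positions of the sites are fixed before the coloring is chosen.

For $x\in\Delta_L$, give arm 1 the weights $u=x/\max_lx_l$. Its features after $0,1,\dots,k-1$ successes and no failures define a continuous map $\Delta_L\to\mathbb R^{kd}$. Fix a prime $p\ge k-1$. For large $L$, the Tverberg theorem gives points $x^2,\dots,x^k$ with pairwise disjoint supports and the same image.

Let $l_j$ be a largest coordinate of $x^j$. Give site $l_j$ color $j$ and set $v_{l_j}=1$. Give all other sites color 0 and weight $v_l=0$. The problem obtained from $x^j$ then has key $j$.

These $k-1$ problems have the same challenger priors, so the rule makes the same first $k-2$ choices on their usual runs. These choices omit some arm $j\ge2$. In the problem with key $j$, Lemma 7 gives $\mathrm{Reg}(\sigma)\ge(k-1-o(1))c$ and $\mathrm{Reg}^*\le(1+o(1))c$. □

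Sufficiently many features do remove the obstruction. By Markov's inequality, stopping a policy after at most $H$ samples multiplies its regret by at most $1+1/(cH)$. The net utility of a policy with at most $H$ samples depends only on the first $H+1$ moments of each prior. Hence $\lceil1/(\varepsilon c)\rceil+1$ features suffice for ratio $1+\varepsilon$.

## 5 Lower bounds for adaptive queries

Definition 4 allows much more than fixed features. The leader's reports can respond to what the challengers have said, and comparisons can depend discontinuously on whole posteriors. We handle these two powers in turn.

### 5.1 Answering reports

The Tverberg theorem cannot simply be applied repeatedly, because after one report the remaining candidates no longer form a simplex. We instead track a genus, as Ullrich (2026) does for antipodal pairs.

**Lemma 9.** *Let $p$ be prime and $K>p$. There is an integer-valued function $g$ on the closed subsets of $\Delta_K$ such that:*

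1. *$g(\Delta_K)\ge K$;*
2. *for every closed $S$ and continuous $f:\Delta_K\to\mathbb R$, some $t$ satisfies $g(S\cap f^{-1}(t))\ge g(S)/2$;*
3. *if $g(S)\ge p$, then $S$ contains $p$ points with pairwise disjoint supports.*

*Proof.* Let $C(S)$ be the compact set of tuples $\mathbf x=(x^a)_{a\in\mathbb Z_p}$ of points of $S$ with pairwise disjoint supports. The group $\mathbb Z_p$ acts freely on $C=C(\Delta_K)$ by shifting positions. Call an invariant open subset of $C$ *trivial* if it admits a continuous equivariant map to the discrete space $\mathbb Z_p$. Invariant open subsets of trivial sets are trivial, and so are disjoint unions of trivial sets.

Let $\gamma(S)$ be the least number of trivial sets that cover $C(S)$. It is finite, because $C$ is compact and every orbit has a trivial neighborhood. Put $g(S)=\gamma(S)+p-1$. Part 3 holds because $\gamma(S)\ge1$ implies $C(S)\ne\emptyset$.

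Part 1 rests on two published facts. The space $C$ is $(K-p-1)$-connected (Bárány et al., 1981). An $n$-connected $\mathbb Z_p$-space has no continuous equivariant map to a free $\mathbb Z_p$-complex of dimension at most $n$ (Dold, 1983). Given a cover of $C$ by $\gamma$ trivial sets, an invariant partition of unity combines their maps into an equivariant map to the join of $\gamma$ copies of $\mathbb Z_p$. This join is a free complex of dimension $\gamma-1$. Hence $\gamma\ge K-p+1$.

For part 2, let $\gamma'=\max_t\gamma(S\cap f^{-1}(t))$. It suffices to show that

$$\gamma(S)\le2\gamma'+p-1.\tag{6}$$

For $1\le r<p$, let $O_r\subseteq C$ be the invariant open set on which the $r$th largest of the values $f(x^a)$ strictly exceeds the next. On $O_r$, the set $U\subset\mathbb Z_p$ of positions of the $r$ largest values is locally constant. Since $p$ is prime, the map $\mathbf x\mapsto r^{-1}\sum_{a\in U}a\in\mathbb Z_p$ is defined and equivariant. These $p-1$ trivial sets cover all of $C(S)$ except the compact set $W$ on which the values $f(x^a)$ are all equal.

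Let $\bar f(\mathbf x)$ be the average of these values. It is continuous and invariant. Each slice $W\cap\bar f^{-1}(t)=C(S\cap f^{-1}(t))$ is covered by at most $\gamma'$ trivial sets. By compactness, the same sets cover all slices sufficiently close to it. The Lebesgue number lemma therefore gives $\beta>0$ such that, for every integer $i$, the part of $W$ in

$$V_i=\{\mathbf x\in C:(i-1)\beta<\bar f(\mathbf x)<(i+1)\beta\}$$

is covered by at most $\gamma'$ trivial subsets of $V_i$. The sets $V_i$ with even $i$ are disjoint, so their covers merge into $\gamma'$ trivial sets. The same holds for odd $i$. This proves (6). □

### 5.2 Hiding the key

Consider a hidden pair $(x,y)\in\Delta_K\times\Delta_K$. A **protocol** makes queries about the pair, choosing each from the previous answers. A report returns a continuous real function of $x$ alone or of $y$ alone. A comparison returns the first position of the maximum of $(I_1(x),I_2(y),\dots,I_k(y))$, for arbitrary real functions $I_i$. Write $[K]=\{1,\dots,K\}$.

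**Lemma 10.** *Fix $k\ge2$ and $n\ge1$. For arbitrarily large $K$ there is a table $F:[K]^2\to\{0,\dots,k\}$ with the following property. For every protocol with at most $n$ queries, there are pairs $(x^0,y^0),\dots,(x^k,y^k)$ that all produce the same answers and satisfy*

$$F\equiv j\quad\text{on }\operatorname{supp}x^j\times\operatorname{supp}y^j\qquad(j=0,\dots,k).$$

*Proof.* Let $p$ be a large prime, and put

$$s=2^{nk^n},\qquad K=sp,\qquad m=\lceil(2k)^{-n}p/2\rceil.$$

*The table.* By a *family* we mean $m$ pairwise disjoint nonempty subsets of $[K]$, each of size at most $2s$. We require that for any two families $\mathcal A,\mathcal B$ and any color $j$, some block $A\times B$ with $A\in\mathcal A$ and $B\in\mathcal B$ is entirely of color $j$.

Choose the entries of $F$ independently and uniformly. For given $\mathcal A,\mathcal B,j$, the $m^2$ blocks are disjoint, and each has the required color with probability at least $(k+1)^{-4s^2}$. There are at most $(K+1)^{2sm}$ families. So the requirement fails with probability at most

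$$(k+1)(K+1)^{4sm}\exp\big(-m^2(k+1)^{-4s^2}\big).$$

This tends to zero as $p\to\infty$, since $s$ is fixed and both $m$ and $K$ are of order $p$. Fix a table that meets the requirement. It does not depend on the protocol.

*The reports.* Maintain closed sets $S$ and $S'$ of candidates for $x$ and $y$, both initially $\Delta_K$. For each word $w\in[k]^n$ in turn, simulate the protocol from its start, carrying the current sets over from one simulation to the next. If the $r$th query is a comparison, answer $w_r$. If it is a report, answer with the value given by part 2 of Lemma 9, and restrict the relevant set to that level set. Abandon a simulation if the protocol is undefined on the answers given.

At most $nk^n$ reports are answered in total. So at the end, $g(S)$ and $g(S')$ are at least $K/s=p$, and every pair in $S\times S'$ is consistent with every simulated report. By induction on the queries, the true run on such a pair agrees with the simulation for $w$ for as long as its comparison answers agree with $w$. Consequently, if two pairs in $S\times S'$ have produced the same answers so far and the next query is a report, they produce the same answer to it.

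*The comparisons.* By Lemma 9, each of $S$ and $S'$ contains $p$ points with pairwise disjoint supports. Since $K=sp$, at least half of these supports have size at most $2s$. Keep the corresponding points, obtaining finite sets $X\subseteq S$ and $Y\subseteq S'$.

Run the protocol on all pairs in $X\times Y$ together. Reports do not separate them. At a comparison, first keep a fraction at least $1/(k-1)$ of $Y$ on which the winner among positions $2,\dots,k$ is one fixed $i$. Let $\alpha$ be a median of $I_1$ on $X$, and let $\beta$ be a median of $I_i$ on the remaining $Y$.

- If $\alpha\ge\beta$, keep the points with $I_1(x)\ge\alpha$ and $I_i(y)\le\beta$. The answer is then always $1$.
- If $\alpha<\beta$, keep the points with $I_1(x)\le\alpha$ and $I_i(y)\ge\beta$. The answer is then always $i$.

Each set retains a fraction at least $1/(2k)$ of its points. When the protocol ends, both sets have at least $m$ points, and all remaining pairs have produced the same answers. The supports of $m$ points from each set form two families, so the table provides a pair of every color. □

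### 5.3 Sampling and stopping

We can now determine the best possible worst-case ratio.

**Theorem 11.** *Fix $k\ge2$, $R\ge0$, $T\ge1$ and $\varepsilon>0$. There are a cost $c$ and a finite set $V\subset[0,1]$ such that, for every sampling rule $\sigma$ of context size $R$, some priors on $V$ give*

$$\mathrm{Reg}^*\le(T+\varepsilon)c\qquad\text{and}\qquad\mathrm{Reg}(\sigma)\ge(kT-\varepsilon)c.$$

*Consequently, for every $R$, the least worst-case ratio of a sampling rule of context size $R$ is exactly $k$.*

*Proof.* Take a table $F$ from Lemma 10 with $n=(R+1)kT$ and $K$ large. Use its $L=K^2$ cells as sites, colored by $F$ and numbered so that color 1 comes first. Let $\delta$ and $c$ be given by (5), and let $V=\{0,\delta,2\delta,\dots,1\}$. For $(x,y)\in\Delta_K\times\Delta_K$, define $M(u,v)$ by

$$u_{(a,b)}=x_a,\qquad v_{(a,b)}=y_b.$$

Then $\sum_lu_lv_l=1$, and the problem has key $j$ whenever $F\equiv j$ on $\operatorname{supp}x\times\operatorname{supp}y$.

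After any fixed sequence of usual outcomes, the posterior of arm 1 is a continuous function of $x$, and the other posteriors are continuous functions of $y$. Indeed, the prior masses are affine in these variables, and each normalizing constant is at least $1-2\eta$. The first $kT$ decisions on the usual run are therefore determined by a protocol with at most $n$ queries. Lemma 10 gives problems with keys $0,1,\dots,k$ in which these decisions are identical.

Some arm $j$ receives fewer than $T$ of the first $kT-1$ samples. Consider the problem with key $j$, and any policy that follows $\sigma$. If its usual run has at least $kT$ samples, its regret is at least $(kT-o(1))c$ by part 2 of Lemma 7. If it stops sooner, its regret is at least $Lc$ by part 3. Part 1 gives $\mathrm{Reg}^*\le(T+o(1))c$. All these estimates are uniform in the rule, so one sufficiently large $K$ serves for every $\sigma$.

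Letting $\varepsilon\to0$ shows that the worst-case ratio is at least $k$. Round robin has context size $0$, and attains this value by Theorem 3. □

Because $T$ is arbitrary, the loss is more than the start-up cost of trying each arm once. It persists on problems that need any prescribed amount of deliberation.

So far the rule has had an optimal observer to tell it when to stop. Without one, even the factor $k$ is lost, already for two arms.

**Theorem 12.** *Fix $k\ge2$, $R\ge0$ and $\Lambda\ge1$. There is a cost $c$ such that every policy $\pi$ of context size $R$ satisfies*

$$\mathrm{Reg}(\pi)\ge\Lambda\,(\mathrm{Reg}^*+c)$$

*for some finitely supported priors.*

*Proof.* Take an integer $T\ge\Lambda$ and repeat the preceding construction. It gives problems with keys $0,\dots,k$ in which the usual run of $\pi$ is the same up to its $kT$th decision, including any decision to stop.

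If this run has at least $kT$ samples, use key 0. By Lemma 7, $\mathrm{Reg}(\pi)\ge(kT-o(1))c$ while $\mathrm{Reg}^*=o(c)$. Otherwise the run stops with some arm $j$ sampled fewer than $T$ times, and we use key $j$. Then $\mathrm{Reg}(\pi)\ge Lc$ while $\mathrm{Reg}^*\le(T+o(1))c$. In both cases the claim holds for large $L$. □

## 6 Conclusion

The context effect observed by Hay et al. can cost as much as any poor choice of samples need cost, and no bounded summary removes it. Rules of bounded context size have optimal worst-case ratio exactly $k$ when stopping is supplied, and no finite ratio when it is not. A deterministic rule with a better guarantee must restrict the priors, let its summaries grow as computation gets cheaper, or evaluate quantities that depend jointly on several whole posteriors. The value of perfect information, one of the features used by Callaway et al. (2018), is a quantity of the last kind.

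These are worst-case statements about ratios. The hard problems involve rare events and very small costs, especially in Section 5, so they do not contradict the good performance of the blinkered policy on standard benchmarks.

Two questions remain open. One is the number of fixed features needed for a ratio independent of $k$, which Section 4.2 places between roughly $\log(1/c)$ and $1/c$. The other concerns beta priors, where indices alone lose a factor $k-1$ and two moments per arm permit optimal play. We do not know whether indices that also see the rivals' means can achieve a constant factor there.
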